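\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\col}{col}

\title{\huge Global Nash Equilibrium Seeking in Strongly Monotone Games for a Class of Nonlinear Agents without Input-to-State Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed Nash equilibrium (NE) seeking in a strongly monotone Lipschitz game over a connected undirected graph. Each player is an uncertain lower-triangular nonlinear system with an unmeasured internal state. Li and Tang solved this problem semi-globally, and we determine when it can be solved globally. Suppose that the zero dynamics at the NE have uniformly bounded solutions. We prove that locally Lipschitz feedback can solve the global problem for every choice of the triangular nonlinearities if and only if the internal dynamics are forward complete. In that case, one distributed time-varying controller serves all these nonlinearities and all disturbances in them that are bounded together with their derivatives up to the relative degree. It keeps states and inputs bounded, can be tuned to any asymptotic rate, and needs neither input-to-state stability nor an internal model. Its gains grow without bound, which is unavoidable in general: we give a forward complete system that meets all the hypotheses of Li and Tang, and for which no locally Lipschitz time-invariant controller is global.
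\end{abstract}

\section{INTRODUCTION}

In distributed NE seeking, a group of players with coupled costs must reach a profile from which nobody gains by deviating alone, while each of them talks only to its neighbors. For strongly monotone games, gradient play combined with consensus does so from every initial condition \cite{gadjov,depersis}.

The task is harder when the strategies are outputs of dynamical systems. Solutions are known for multi-integrators \cite{romano,bianchi}, for several classes of parametrically uncertain nonlinear agents \cite{tangyi,yexu,huang24}, and for unknown linear agents with a known exosystem \cite{wang26}. The work closest to ours is that of Li and Tang \cite{litang}, who treat lower-triangular agents with an unmeasured internal state, uncertain parameters and unmatched disturbances. They assume a known linear exosystem, polynomial steady states, and zero dynamics that are globally asymptotically and locally exponentially stable. Their main theorem is semi-global: the controller is tuned to a given compact set of initial states.

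Global designs for related regulation problems usually ask more of the internal dynamics, such as input-to-state stability (ISS) \cite{huangchen}, integral ISS \cite{jiang}, or linear Hurwitz zero dynamics \cite{messineo}. Funnel control \cite{irs} and prescribed performance control \cite{bech} need no model, and exact tracking has been obtained with shrinking funnels \cite{leetrenn,bir} and with integral-of-sign terms \cite{gkesoulis}. The funnel results, however, rest on a bounded-input bounded-output property of the internal dynamics. The hypotheses of \cite{litang} allow internal dynamics that are neither ISS nor integral ISS, and in which bounded inputs produce unbounded states.

This paper settles the global problem for such agents, in strongly monotone Lipschitz games over connected undirected graphs. The contributions are the following.

First, we assume only that the zero dynamics at the NE are uniformly bounded, and show that forward completeness of the internal dynamics is necessary and sufficient for the global problem to be solvable, by locally Lipschitz feedback, for all triangular nonlinearities (Theorem~\ref{thm:main}). A single time-varying controller then works for all of them. It requires no exosystem, no polynomial condition and no attractivity of the zero dynamics. We are not aware of an earlier characterization of this kind, even for a single regulated plant.

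Second, without forward completeness the same controller is still semi-global (Theorem~\ref{thm:semi}). Thus every system treated in \cite{litang} is covered.

Third, we prove that the theorem of \cite{litang} cannot be made global within its own class of controllers, even if forward completeness is added to its hypotheses (Theorem~\ref{thm:neg}). Among locally Lipschitz controllers, unbounded gains are necessary in general, and so is some knowledge of the internal dynamics.

Section~\ref{sec:form} states the problem. Section~\ref{sec:frame} builds the controller and reduces the problem to boundedness of the internal states. The three theorems are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes.

\section{PRELIMINARY AND FORMULATION}
\label{sec:form}

\subsection{Mathematical Preliminary}

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $1_N$ for the vector of ones, and $\col\{\cdot\}$ for stacking. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$, with constants that may depend on the trajectory. Throughout, $\chi\ge0$ is a fixed $C^\infty$ function with compact support in $(0,1)$ and unit integral.

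The agents $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, communicate over an undirected graph $\mathcal G$ with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. The second smallest eigenvalue of $\mathcal L$ is $\lambda_2$.

We use the following result \cite[Prop.~5.1]{lsw}. Let $g$ be locally Lipschitz, and suppose that all solutions of $\dot\xi=g(\xi,y)$, for all measurable inputs $y$ with values in a fixed compact set, exist on $[0,\infty)$. Then the set reachable from a compact set in bounded time is bounded.

A \emph{clock} is a $C^\infty$ function $\tau$ on $[0,\infty)$ such that $\tau(0)=0$, $\dot\tau>0$, $\tau(t)\to\infty$, and
\begin{equation}\label{clock}
\tau^{(j)}=O(\tau^{1+\epsilon})\quad\text{for all } j\ge1,\ \epsilon>0 .
\end{equation}
Examples are $t$ and $e^{\lambda t}-1$ with $\lambda>0$. Clocks can be arbitrarily fast.

\begin{lemma}\label{lem:clock}
For every positive nonincreasing function $\delta$ on $[0,\infty)$, there is a clock with $2/\tau(t)\le\delta(t)$ for all large $t$.
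\end{lemma}

\emph{Proof:}
Let $\varsigma(t)=e^{-t}\int_0^1\delta(t+s)\chi(s)\,ds$. This function is positive and smooth, all its derivatives are bounded, $\dot\varsigma<0$, and $\varsigma\le e^{-t}\delta$. Put $\tau=e^{1/\varsigma}-e^{1/\varsigma(0)}$. Then $\tau^{(j)}=O(\varsigma^{-2j}e^{1/\varsigma})$, which gives (\ref{clock}). Also $\tau\ge1/\varsigma\ge e^t/\delta$ for large $t$.
$\hfill\blacksquare$

\subsection{Problem Statement}

Agent $i\in\mathcal I$ obeys
\begin{subequations}\label{plant}
\begin{align}
\dot z_i&=f_{0i}(z_i,y_i,\mu),\label{plant:z}\\
\dot x_{si}&=f_{si}(z_i,x_{[s]i},d)+b_{si}(z_i,x_{[s]i},d)\,x_{(s+1)i}\label{plant:x}
\end{align}
\end{subequations}
for $s\in\{1,\dots,r\}$, where $x_{[s]i}=\col\{x_{1i},\dots,x_{si}\}\in\mathbb R^s$. The output is $y_i=x_{1i}$ and the input is $u_i=x_{(r+1)i}$. The state $x_i=x_{[r]i}$ is measured, and the internal state $z_i\in\mathbb R^{n_i}$ is not. All functions in (\ref{plant}) are of class $C^r$, and $b_{si}>0$ everywhere. No growth condition is imposed.

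The signals $\mu$ and $d$ collect the unknown parameters and disturbances. Let $\mathcal B$ be the set of $C^r$ signals on $\mathbb R$ that are bounded together with their first $r$ derivatives. We take $d\in\mathcal B$ and $\mu\in\mathcal M$. Here $\mathcal M\subset\mathcal B$ is a given nonempty set that is invariant under time shifts and compact for uniform convergence on bounded intervals. The values of all $\mu\in\mathcal M$ thus lie in one compact set. For instance, $\mathcal M$ may consist of the trajectories of a smooth nonlinear exosystem in a compact invariant set. It may also consist of all signals whose derivatives of orders $0,\dots,r$ are bounded and Lipschitz with a given constant.

We call (\ref{plant:z}) \emph{forward complete} if its solution exists on $[0,\infty)$ for every initial state, every $\mu\in\mathcal M$ and every bounded measurable input $y_i$.

Agent $i$ has the cost $J_i(y_i,y_{-i})$, and $\nabla_iJ_i=\partial J_i/\partial y_i$. A profile $p^*$ is an NE if each $p_i^*$ minimizes $J_i(\cdot,p^*_{-i})$.

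With $x=\col\{x_1,\dots,x_N\}$, we consider finite-dimensional controllers
\begin{equation}\label{ctrl}
\dot\varrho=\Xi_1(t,x,\varrho),\qquad u=\Xi_2(t,x,\varrho).
\end{equation}
We always require $\Xi_1,\Xi_2$ to be defined on a relatively open subset $\mathcal O$ of $\{(t,x,\varrho):t\ge0\}$ that contains $\{t=0\}$. Near each point of $\mathcal O$, they must be continuous, and Lipschitz in $(x,\varrho)$. The controller is \emph{distributed} if it splits into one block per agent, each using only its own cost and the states of the agent and its neighbors. It has \emph{bounded gain} if $\mathcal O$ is the whole set and $\Xi_1,\Xi_2$ are Lipschitz on every bounded set of $(x,\varrho)$, uniformly in $t\ge0$. Every locally Lipschitz time-invariant controller, and so every controller of \cite{litang}, has bounded gain.

\begin{problem}\label{prb}
Given $\mathcal D\subset\mathcal B$, find a controller (\ref{ctrl}) such that, for all $\mu\in\mathcal M$, all $d\in\mathcal D$ and \emph{all} initial states,
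\begin{enumerate}[a)]
\item the closed-loop solution exists on $[0,\infty)$, and $z_i,x_i,u_i$ and $\varrho$ are bounded;
\item $y(t)$ converges to an NE.
\end{enumerate}
\end{problem}

\begin{remark}\label{rmk:source}
The model of \cite{litang} has $b_{si}=1$ and $\mu=d=\col\{v,w\}$, where $\dot v=Sv$, $w$ is constant, and $(v(0),w)$ lies in a compact set. The functions $f_{0i},f_{si}$ vanish when $z_i,x_i,v$ do. Besides Assumptions~\ref{ass:game} and \ref{ass:graph} below, that paper assumes the following.
\begin{enumerate}[(H1)]
\item The eigenvalues of $S$ are semi-simple and lie on the imaginary axis.
\item There is a smooth $\mathbf z_i(p,v,w)$ with $\mathbf z_i(0,0,w)=0$ that solves (\ref{plant:z}) for each constant input $y_i=p$. Write $\mathbf z_i^\star=\mathbf z_i(p_i^*,v,w)$.
\item The values $\mathbf x^\star_{si}$ and $\mathbf u_i^\star$ of $x_{si}$ and $u_i$ determined by $z_i=\mathbf z_i^\star$, $y_i\equiv p_i^*$ are polynomials in $v$.
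\item For a proper positive definite $C^2$ function $V_i$, some $c_i>0$, and all $\bar z$, $p$ and admissible $\mu$,
\[
\nabla V_i(\bar z)^{\!\top}\![f_{0i}(\bar z+\mathbf z_i^\star,p,\mu)-f_{0i}(\mathbf z_i^\star,p,\mu)]\le-c_i\|\bar z\|^2 .
\]
\end{enumerate}
Under (H1), the closure of $\{e^{St}:t\ge0\}$ is a compact group. Hence the closure of the forward orbit of the set of initial values $(v(0),w)$ is compact and invariant, and the trajectories in it form an admissible $\mathcal M$.
\end{remark}

\section{GENERAL FRAMEWORK}
\label{sec:frame}

As in \cite{tangyi,litang}, a virtual system computes the NE and each agent tracks its own component. We drive both layers by one clock. The clock sets the rate at which the outputs converge, and it will later be chosen to outrun the growth of the internal states.

\subsection{Reference Signal Generator}

Agent $i$ keeps an estimate $\mathbf p_i\in\mathbb R^N$ of the whole profile, whose $i$-th entry is $p_i$. Let $\mathbf p=\col\{\mathbf p_1,\dots,\mathbf p_N\}$, $F(p)=\col\{\nabla_iJ_i(p)\}_{i\in\mathcal I}$ and $\mathbf F(\mathbf p)=\col\{\nabla_iJ_i(\mathbf p_i)\}_{i\in\mathcal I}$. Our assumptions on the game and the graph are those of \cite{litang}.

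\begin{assumption}\label{ass:game}
Each $J_i$ is $C^1$, and convex in $y_i$. The maps $F$ and $\mathbf F$ are $\overline l$-Lipschitz, and there is $\underline l>0$ with $(p-p')^\top(F(p)-F(p'))\ge\underline l\|p-p'\|^2$ for all $p,p'$.
\end{assumption}

\begin{assumption}\label{ass:graph}
$\mathcal G$ is connected, that is, $\lambda_2>0$.
\end{assumption}

The NE $p^*$ is then unique, and $F(p^*)=0$. With $\mathcal R_i$ the $i$-th row of $I_N$, the generator is
\begin{equation}\label{gen}
\begin{aligned}
\dot{\mathbf p}_i&=-\dot\tau\Big[\mathcal R_i^\top\nabla_iJ_i(\mathbf p_i)+\tau\sum\nolimits_j a_{ij}(\mathbf p_i-\mathbf p_j)\Big],\\
\dot q_{si}&=\dot\tau\,(q_{(s-1)i}-q_{si}),\quad s\in\{1,\dots,r\},
\end{aligned}
\end{equation}
where $q_{0i}=p_i$. The first line is the gradient play of \cite{gadjov}, with a growing consensus gain in the spirit of \cite{depersis,bianchi}. The second line smooths its output. Let $\varrho$ collect the states of (\ref{gen}), and let $\varrho^*$ be the point where $\mathbf p_i=p^*$ and $q_{si}=p_i^*$ for all $s,i$.

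\begin{lemma}\label{lem:gen}
Under Assumptions~\ref{ass:game} and \ref{ass:graph}, there are $C,c>0$, independent of the clock, such that
\[
\|\varrho(t)-\varrho^*\|\le Ce^{-c\tau(t)}\|\varrho(0)-\varrho^*\| .
\]
Moreover, $q_{ri}\in C^{r+1}$, and its derivatives up to order $r+1$ are bounded.
\end{lemma}

\emph{Proof:}
Use $\tau$ as the independent variable. Write $\tilde{\mathbf p}=\mathbf p-1_N\otimes p^*=1_N\otimes\bar p+p_\perp$, with $p_\perp$ orthogonal to all vectors $1_N\otimes a$. Let $\mathcal R={\rm blkdiag}\{\mathcal R_i\}$. Then $\mathcal R\tilde{\mathbf p}=\bar p+\mathcal Rp_\perp$ and $\|\mathbf F(\mathbf p)-F(p^*+\bar p)\|\le\overline l\|p_\perp\|$, so
\[
(\mathcal R\tilde{\mathbf p})^\top\mathbf F(\mathbf p)\ge\underline l\|\bar p\|^2-2\overline l\|\bar p\|\|p_\perp\|-\overline l\|p_\perp\|^2 .
\]
By Young's inequality,
\[
\frac12\frac{d\|\tilde{\mathbf p}\|^2}{d\tau}\le-\frac{\underline l}2\|\bar p\|^2-\Big(\lambda_2\tau-\overline l-\frac{2\overline l^2}{\underline l}\Big)\|p_\perp\|^2 .
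\]
Since $\|\tilde{\mathbf p}\|^2=N\|\bar p\|^2+\|p_\perp\|^2$, the error $\tilde{\mathbf p}$ grows at most exponentially up to a fixed value of $\tau$ and decays exponentially afterwards. In the variable $\tau$ the filters are linear, time-invariant and Hurwitz, which gives the estimate.

For $1\le j\le r+1$, $d^jq_{ri}/d\tau^j$ is a linear combination of the errors $q_{si}-p_i^*$, $0\le s\le r$, and of $dp_i/d\tau$. It is therefore continuous and $O(\tau e^{-c\tau})$. By (\ref{clock}), passing to derivatives in $t$ only introduces factors that are polynomially bounded in $\tau$.
$\hfill\blacksquare$

\subsection{Tracking Law}

Starting from $\alpha_{0i}=q_{ri}$, define for $s\in\{1,\dots,r\}$
\begin{equation}\label{law}
\begin{aligned}
e_{si}&=x_{si}-\alpha_{(s-1)i},\\
\alpha_{si}&=-\artanh(\tau^se_{si}),\qquad u_i=\alpha_{ri}.
\end{aligned}
\end{equation}
The domain $\mathcal O$ is given by $\tau^s|e_{si}|<1$ for all $s,i$. It contains $\{t=0\}$ because $\tau(0)=0$. Hence (\ref{gen})--(\ref{law}) is a distributed controller of the form (\ref{ctrl}), and the clock is its only design parameter.

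\begin{remark}
The nested barrier structure of (\ref{law}) is due to Bechlioulis and Rovithakis \cite{bech}. Funnels of infinite initial width go back to \cite{irs}, and funnels that shrink to zero appear in \cite{leetrenn,bir}. The linear part of (\ref{law}) is the stabilizer of \cite{litang} with gains $\tau,\tau^2,\dots,\tau^r$. The separation between these gains is what we use to bound the input in the presence of unmatched disturbances.
\end{remark}

\subsection{Reduction to the Internal Dynamics}

The generator does not depend on the plants, so each agent's loop can be studied alone.

\begin{lemma}\label{lem:red}
Let Assumptions~\ref{ass:game} and \ref{ass:graph} hold. Apply (\ref{gen})--(\ref{law}) with any clock, any $\mu,d\in\mathcal B$ and any initial state. Let $[0,T)$ be the maximal interval of existence for agent $i$.
\begin{enumerate}[a)]
\item $y_i$ is bounded, and $|y_i-q_{ri}|<1/\tau$ on $(0,T)$. If $T=\infty$, then $|y_i-p_i^*|\le2/\tau$ for all large $t$.
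\item If $z_i$ is bounded on $[0,T)$, then $T=\infty$ and $x_i,u_i,\dot u_i$ are bounded.
\end{enumerate}
\end{lemma}

\emph{Proof:}
Part a) follows from the definition of $\mathcal O$ and Lemma~\ref{lem:gen}. For b), drop the index $i$, set $e_{r+1}=0$, and for $t>0$ put
\[
\rho_s=\tau^{-s},\qquad\theta_s=\tanh\alpha_s,\qquad g_s=1-\theta_s^2 .
\]
Then $e_s=-\rho_s\theta_s$ and $x_{s+1}=\alpha_s+e_{s+1}$. Thus (\ref{plant:x}) reads
\begin{equation}\label{err}
\tfrac{d}{dt}(\rho_s\theta_s)+b_se_{s+1}=-b_s\alpha_s+\dot\alpha_{s-1}-f_s ,
\end{equation}
or equivalently
\begin{equation}\label{err2}
\rho_sg_s\dot\alpha_s=-b_s\alpha_s+\big[\dot\alpha_{s-1}-f_s-b_se_{s+1}-\dot\rho_s\theta_s\big].
\end{equation}
By (\ref{clock}) and the chain rule, $\rho_s^{(j)}=O(\tau^{-s+1/2})$. Therefore
\begin{equation}\label{sep}
\rho_s^{(j)}=o(1),\qquad\rho_{s+1}^{(j)}=o(\rho_s),\qquad j\ge0 .
\end{equation}
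We note the following fact.

$(\ast)$ \emph{If $x_{[s]}$ and $\dot\alpha_{s-1}$ are bounded, then so is $\alpha_s$.}

Indeed, $b_s$ then has a positive lower bound, and the bracket in (\ref{err2}) is bounded on $[t_1,T)$ for any $t_1\in(0,T)$. So $\alpha_s\dot\alpha_s<0$ there whenever $|\alpha_s|$ is large.

\emph{Step 1: $T=\infty$.}
Suppose that $T<\infty$. Both $x_1$ and $\dot\alpha_0$ are bounded. If $x_{[s]}$ and $\dot\alpha_{s-1}$ are bounded, then $(\ast)$ bounds $\alpha_s$ and hence $x_{s+1}$. Since $\rho_sg_s$ then has a positive lower bound, (\ref{err2}) bounds $\dot\alpha_s$. By induction, $x$ and all $\alpha_s$ are bounded. So $\tau^s|e_s|=|\theta_s|$ stays away from $1$, and the solution remains in a compact subset of the domain. This contradicts maximality.

\emph{Step 2: Set up an induction on derivatives.}
Since $u\in C^1$, repeated use of (\ref{plant}) and (\ref{law}) shows that $z\in C^{r+1}$ and $x_s,\alpha_s\in C^{r+2-s}$ for $1\le s\le r$. This justifies the differentiations below. For $0\le\ell\le r+1$ we prove

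$(P_\ell)$ \emph{$\alpha_s^{(j)}$ is bounded if $1\le s\le r$, $j\ge0$ and $s+j\le\ell$.}

$(P_0)$ is vacuous, and $(P_{r+1})$ gives b). Assume $(P_{\ell-1})$. Then $x_1,\dots,x_\ell$ are bounded. By (\ref{plant}), the derivatives $x_s^{(j)}$ with $s+j\le\ell$ and $z^{(j)}$ with $j\le\ell-1$ are continuous functions of $z$, $x_{[\ell]}$ and bounded derivatives of $\mu,d$. So they are bounded. Hence, for $s\le\ell-1$, the time derivatives of $f_s$ and $b_s$ up to order $\ell-s$ are bounded as well.

Put $a_s=\alpha_s^{(\ell-s)}$ for $0\le s\le\ell-1$. Lemma~\ref{lem:gen} bounds $a_0$. It suffices to bound $a_1,\dots,a_{\ell-1}$, because $a_{\ell-1}=\dot\alpha_{\ell-1}$, and $(\ast)$ then bounds $\alpha_\ell$ if $\ell\le r$. We may thus assume $\ell\ge2$. Let
\[
A(t)=\max\nolimits_{1\le s\le\ell-1}|a_s(t)| .
\]

\emph{Step 3: Bound $A$.}
Fix $1\le s\le\ell-1$ and let $m=\ell-s$. By $(P_{\ell-1})$, $g_s$ has a positive lower bound, and
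\begin{equation}\label{theta}
\theta_s^{(j)}=O(1)\ \ (j<m),\qquad\theta_s^{(m)}=g_sa_s+O(1).
\end{equation}
We also have $e_{s+1}^{(j)}=o(\rho_s)(1+A)$ for $j\le m-1$. When $s+1<\ell$, this follows from Leibniz's rule, (\ref{sep}) and (\ref{theta}) for the index $s+1$. When $s+1=\ell$, only $j=0$ occurs, and $|e_\ell|\le\tau^{-\ell}$. Consequently
\begin{equation}\label{psi}
\begin{aligned}
\psi_s&:=\theta_s^{(m)}+\rho_s^{-1}(b_se_{s+1})^{(m-1)}\\
&\phantom{:}=g_sa_s+O(1)+o(1)A .
\end{aligned}
\end{equation}
Differentiating (\ref{err}) $m$ times gives
\[
(\rho_s\theta_s)^{(m+1)}+(b_se_{s+1})^{(m)}=-b_sa_s+a_{s-1}+O(1).
\]
By (\ref{sep})--(\ref{psi}), the left side and $\rho_s\dot\psi_s=\frac{d}{dt}(\rho_s\psi_s)-\dot\rho_s\psi_s$ are both equal to
\[
\rho_s\theta_s^{(m+1)}+(b_se_{s+1})^{(m)}+o(1)(1+A).
\]
Let $\psi=\col\{\psi_1,\dots,\psi_{\ell-1}\}$. From (\ref{psi}) we get $A=O(1+\|\psi\|)$ and $a_s=\psi_s/g_s+O(1)+o(1)\|\psi\|$. Therefore
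\begin{equation}\label{cascade}
\rho_s\dot\psi_s=-\frac{b_s}{g_s}\psi_s+\frac{\psi_{s-1}}{g_{s-1}}+O(1)+o(1)\|\psi\| ,
\end{equation}
where the second term is absent for $s=1$.

Choose $\beta,G>0$ with $b_s/g_s\ge\beta$ and $1/g_s\le G$ for all $1\le s\le\ell-1$. Let $\kappa=\beta/(2G)$ and $U=\max_s\kappa^s|\psi_s|$. At an index attaining the maximum, $|\psi_{s-1}|\le\kappa|\psi_s|$, and $\|\psi\|$ is at most a fixed multiple of $|\psi_s|$. So (\ref{cascade}) yields
\[
\rho_s\,{\rm sgn}(\psi_s)\,\dot\psi_s\le-\big(\beta/2-o(1)\big)|\psi_s|+O(1).
\]
Since $\rho_s>0$, the right derivative of $U$ is negative whenever $t$ and $U$ exceed fixed thresholds. Hence $U$ and $A$ are bounded, and $(P_\ell)$ holds.
$\hfill\blacksquare$

\section{MAIN RESULTS}
\label{sec:main}

By Lemma~\ref{lem:red}, it remains to keep the internal states bounded. If bounded inputs give bounded states in (\ref{plant:z}), any clock does this. We assume much less.

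\begin{assumption}\label{ass:zero}
For each $R>0$ there is $B(R)$ such that, for all $i\in\mathcal I$ and $\mu\in\mathcal M$, the solutions of the zero dynamics $\dot z_i=f_{0i}(z_i,p_i^*,\mu)$ with $\|z_i(0)\|\le R$ satisfy $\|z_i(t)\|\le B(R)$ for all $t\ge0$.
\end{assumption}

Hypotheses (H1), (H2) and (H4) imply Assumption~\ref{ass:zero}, because $V_i(z_i-\mathbf z_i^\star)$ does not increase along the zero dynamics. The assumption also admits undamped oscillators, multiple equilibria and chaotic attractors.

\begin{theorem}\label{thm:main}
Fix $r$, $\mathcal M$ and the functions $f_{0i}$, and let Assumptions~\ref{ass:game}--\ref{ass:zero} hold. The following are equivalent.
\begin{enumerate}[a)]
\item The subsystem (\ref{plant:z}) is forward complete for every $i$.
\item There is a clock for which the distributed controller (\ref{gen})--(\ref{law}) solves Problem~\ref{prb} with $\mathcal D=\mathcal B$, simultaneously for all $f_{si}$ and all $b_{si}>0$, $1\le s\le r$.
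\item For $b_{si}=1$, each choice of $f_{si}$, $1\le s\le r$, and each $\omega>0$, some controller (\ref{ctrl}) solves Problem~\ref{prb} with $\mathcal D=\{\sin(\omega t+\phi):\phi\in\mathbb R\}$. This controller may be centralized and may depend on $f_{si}$ and $\omega$.
\end{enumerate}
If they hold and $\delta_0$ is any positive nonincreasing function, the clock in b) can be chosen so that every solution satisfies $|y_i(t)-p_i^*|\le\delta_0(t)$ for all $i$ and all large $t$.
\end{theorem}

We prepare the proof with a perturbation bound, obtained by Alekseev's nonlinear variation of constants \cite{alekseev}. The index $i$ is dropped when only one agent is involved.

\begin{lemma}\label{lem:pert}
Let Assumption~\ref{ass:zero} hold and let $R,Y\ge0$. Let $L\ge1$ bound $\|\partial f_0/\partial z\|$ and $\|\partial f_0/\partial y\|$ for $\|z\|\le B(R+1)$, $|y-p^*|\le Y$ and all values of $\mu\in\mathcal M$. Suppose that $z$ solves (\ref{plant:z}) on $[t_0,T)$, that $\|z(t_0)\|\le R$, and that $y$ is continuous with $|y-p^*|\le Y$ and
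\begin{equation}\label{small}
\int_{t_0}^TLe^{L(t-t_0)}|y(t)-p^*|\,dt<1 .
\end{equation}
Then $\|z\|\le B(R+1)$ on $[t_0,T)$.
\end{lemma}

\emph{Proof:}
Let $\Phi(t,\zeta)$ solve the zero dynamics with $\Phi(t_0,\zeta)=\zeta$. For $\|\zeta\|\le R+1$ and $t\ge t_0$, shift invariance of $\mathcal M$ gives $\|\Phi\|\le B(R+1)$. The variational equation then gives $\|(\partial\Phi/\partial\zeta)^{-1}\|\le e^{L(t-t_0)}$. Take a maximal solution of
\[
\dot\zeta=(\partial\Phi/\partial\zeta)^{-1}\big[f_0(\Phi,y,\mu)-f_0(\Phi,p^*,\mu)\big]
\]
with $\zeta(t_0)=z(t_0)$. While $\|\zeta\|\le R+1$, its speed is at most the integrand in (\ref{small}). So $\zeta$ stays in this ball and exists on $[t_0,T)$. By the chain rule, $\Phi(t,\zeta(t))$ solves (\ref{plant:z}), and by uniqueness it equals $z(t)$.
$\hfill\blacksquare$

\emph{Proof of Theorem~\ref{thm:main}:}
Clearly b) implies c). Steps 1 and 2 show that a) implies b) with the stated rate. Steps 3 and 4 show that c) implies a).

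\emph{Step 1: Find one decay rate that is safe for all initial states.}
Assume a), and fix an agent and an integer $n\ge0$. We claim that some $R_n$ bounds $\|z\|$ on $[0,n]$ whenever $\|z(0)\|\le n$, $|y-p^*|\le n$ and $\mu\in\mathcal M$.

For a fixed $\mu$, the system $\dot z=f_0(z,y,\mu(\sigma))$, $\dot\sigma=1$ is forward complete by shift invariance. So \cite[Prop.~5.1]{lsw} gives a bound. By Gronwall's inequality, this bound increased by one is valid for all signals close enough to $\mu$ uniformly on $[0,n]$. Finitely many such neighborhoods cover $\mathcal M$, which proves the claim.

Let $L_n$ be a constant of Lemma~\ref{lem:pert} for $R=R_n$ and $Y=n$, enlarged so that it is nondecreasing in $n$. Define the positive nonincreasing function
\begin{equation}\label{delta}
\delta(t)=e^{-2L_nt},\qquad t\in[n,n+1).
\end{equation}
Consider any $z(0)$, any $\mu\in\mathcal M$, and any continuous $y$ on $[0,\infty)$ with $|y-p^*|\le\delta$ for all large $t$. Choose $n\ge1$ so large that $\|z(0)\|\le n$, $\sup|y-p^*|\le n$, and $|y-p^*|\le\delta$ on $[n,\infty)$. Then $\|z(n)\|\le R_n$. Since $\delta(t)\le e^{-2L_nt}$ for all $t\ge n$,
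\[
\int_n^\infty L_ne^{L_n(t-n)}|y-p^*|\,dt\le e^{-2nL_n}<1 .
\]
By Lemma~\ref{lem:pert}, $z$ is bounded.

\emph{Step 2: Close the loop.}
Let $\delta_i$ be the function (\ref{delta}) of agent $i$. By Lemma~\ref{lem:clock}, choose a clock with $2/\tau\le\min\{\delta_0,\delta_1,\dots,\delta_N\}$ for large $t$. This choice does not involve (\ref{plant:x}) or $d$.

Let $[0,T)$ be the maximal interval for agent $i$. The output is bounded by Lemma~\ref{lem:red}a). If $T$ were finite, forward completeness would bound $z_i$ on $[0,T)$, contradicting Lemma~\ref{lem:red}b). So $T=\infty$, and $|y_i-p_i^*|\le2/\tau\le\min\{\delta_0,\delta_i\}$ for large $t$. Step 1 bounds $z_i$, Lemma~\ref{lem:red}b) bounds $x_i$ and $u_i$, and Lemma~\ref{lem:gen} bounds $\varrho$.

\emph{Step 3: Build a plant from an escaping solution.}
Suppose that a) fails, say for agent $1$. Then there are $\mu\in\mathcal M$, a measurable input $y^\circ$ with $|y^\circ|\le Y$, and a solution $z^\circ$ of (\ref{plant:z}) on a finite interval $[0,T)$ with $\|z^\circ(\sigma)\|\to\infty$ as $\sigma\to T$.

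Choose a smooth positive function $L$ on $[0,T)$ such that $L(\sigma)$ bounds both partial derivatives of $f_{01}(\cdot,\cdot,\mu(\sigma))$ for $\|z-z^\circ(\sigma)\|\le1$ and $|y|\le Y+1$. Put
\[
K(\sigma)=L(\sigma)\exp\int_0^\sigma L(s)\,ds .
\]
There is a smooth $\eta$ on $[0,T)$ with
\begin{equation}\label{eta}
|\eta|\le Y,\qquad\int_0^TK|\eta-y^\circ|\,d\sigma<\tfrac12 .
\end{equation}
To obtain it, split $[0,T)$ into intervals accumulating only at $T$. On each of them, approximate $y^\circ$ in $L^1$ by a smooth function that is bounded by $Y$ and supported in the interior.

The tube
\[
\mathbb T=\{(z,\sigma):T/2\le\sigma<T,\ \|z-z^\circ(\sigma)\|\le1\}
\]
is closed in $\mathbb R^{n_1}\times\mathbb R$, because $z^\circ$ escapes. So there is a smooth function $\varphi(z,\sigma)$ that equals $1$ on $\mathbb T$ and has support in the open strip $0<\sigma<T$. For $0<d<\sin1$, put $\sigma=T\arcsin d$ and
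\[
f_{11}(z,y,d)=\varphi(z,\sigma)\big[\eta'(\sigma)-K(\sigma)(y-\eta(\sigma))\big].
\]
Set $f_{11}=0$ for all other $d$. This function is smooth, since $\varphi$ vanishes near every point with $\sigma\in\{0,T\}$. Let all other $f_{si}$, $s\ge1$, be zero, and let $\omega=1/T$.

\emph{Step 4: Show that every controller fails on this plant.}
Take any controller (\ref{ctrl}) and any $\varrho(0)$. Let $\mathbb K$ be the compact set where all $|x_{si}|\le Y+1$, $1\le s\le r$, and $\|\varrho-\varrho(0)\|\le1$. For some $\epsilon_0>0$ we have $[0,\epsilon_0]\times\mathbb K\subset\mathcal O$. Let $M\ge Y+1$ bound $\|\Xi_1\|$ and $\|\Xi_2\|$ there. Fix
\[
0<\epsilon<\min\{\epsilon_0,T/2,1/(2M)\},\qquad t_0=T-\epsilon .
\]
Use the signals $\mu(t_0+t)$ and $d(t)=\sin((t_0+t)/T)$, so that $\sigma=t_0+t$ for $0\le t<\epsilon$. Start from $x_{11}(0)=\eta(t_0)$, with all other entries of $x(0)$ equal to zero.

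First solve the equations for $(x,\varrho)$ with $\varphi$ replaced by $1$. They then contain no internal state. The error $e=x_{11}-\eta(\sigma)$ obeys $\dot e=-K(\sigma)e+x_{21}$ and $e(0)=0$, where $x_{21}=u_1$ if $r=1$. As long as $t<\epsilon$ and $(x,\varrho)\in\mathbb K$, we have $|x_{21}|\le M$, and so
\begin{equation}\label{ebound}
|e(t)|+\int_0^tK(t_0+s)|e(s)|\,ds\le M\epsilon<\tfrac12 .
\end{equation}
Meanwhile $\varrho$ and the other entries of $x$ move by less than $1/2$. Hence this solution exists on $[0,\epsilon)$ and stays in $\mathbb K$. By (\ref{eta}) and (\ref{ebound}), $\hat y(\sigma)=x_{11}(\sigma-t_0)$ satisfies $\int_{t_0}^TK|\hat y-y^\circ|\,d\sigma<1$.

Let $\sigma_k\uparrow T$. Solve (\ref{plant:z}) in the variable $\sigma$ with input $\hat y$, \emph{backward} from $z^k(\sigma_k)=z^\circ(\sigma_k)$. While $z^k$ is in the tube, Gronwall's inequality gives
\[
\|z^k(\sigma)-z^\circ(\sigma)\|\le\int_\sigma^{\sigma_k}L(s)e^{\int_\sigma^sL}|\hat y-y^\circ|\,ds<1 .
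\]
So $z^k$ exists and stays in the tube on $[t_0,\sigma_k]$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a solution $\hat z$ on $[t_0,T)$ that stays in the tube.

Along $\hat z$ we do have $\varphi=1$. Thus $z_1(t)=\hat z(t_0+t)$ and the above $(x,\varrho)$ solve the true closed-loop equations. Since $\|z_1(t)\|\to\infty$ as $t\to\epsilon$, statement c) fails.
$\hfill\blacksquare$

\begin{remark}
For asymptotically stable unforced systems, the conclusion of Step 1 is closely related to the nonuniform-in-time ISS of Karafyllis and Tsinias \cite{kt}. Finite escape that is invisible to the controller is a known obstacle to global output feedback \cite{mpd}. Approximating a trajectory by backward integration is an idea used in \cite{lsw,isw}. Note that the necessity in Theorem~\ref{thm:main} concerns solvability for \emph{all} $f_{si}$, and says nothing about one particular choice.
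\end{remark}

\begin{remark}
The design does not need the value of $p^*$ if Assumption~\ref{ass:zero} holds with one function $B$ on a known bounded set of candidate values. The constants $R_n$ and $L_n$ can then be chosen for the whole set.
\end{remark}

When forward completeness fails, the controller is still semi-global.

\begin{theorem}\label{thm:semi}
Consider a system (\ref{plant}) under Assumptions~\ref{ass:game}--\ref{ass:zero}, and let $R>0$. For all sufficiently large $\lambda$, the controller (\ref{gen})--(\ref{law}) with $\tau=e^{\lambda t}-1$ achieves a) and b) of Problem~\ref{prb} for all initial states of norm at most $R$, all $\mu\in\mathcal M$, and all $d\in\mathcal B$ with $\sup\|d\|\le R$.
\end{theorem}

\emph{Proof:}
Fix an agent. The constants $Q,\tau_0,M,Y,L$ below do not depend on $\lambda$. By Lemma~\ref{lem:gen}, $|q_r-p^*|\le Qe^{-c\tau}$. Choose $\tau_0\in(0,1]$ with $\tau_0(R+2+Q+|p^*|)\le1/2$. While $\tau\le\tau_0$ and $\|\col\{z,x\}\|\le R+1$, induction on $s$ gives $\tau^s|e_s|\le1/2$ and $|\alpha_s|<1$. So the speed of $\col\{z,x\}$ is at most some $M$.

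Let $\lambda$ be so large that $t_0=\ln(1+\tau_0)/\lambda<1/M$. Then the solution exists on $[0,t_0]$, and $\|z(t_0)\|\le R+1$. For $t\ge t_0$, Lemma~\ref{lem:red}a) gives
\[
|y-p^*|\le1/\tau+Qe^{-c\tau}\le Y/(1+\tau)=Ye^{-\lambda t}
\]
for some $Y$. Let $L$ be a constant of Lemma~\ref{lem:pert} for $R+1$ and $Y$. If $\lambda>L(1+Y)$, the integral in (\ref{small}) is at most $LY/(\lambda-L)<1$. So $z$ is bounded, and Lemma~\ref{lem:red} completes the proof.
$\hfill\blacksquare$

\begin{remark}
In the setting of Remark~\ref{rmk:source} with (H1), (H2) and (H4), the solutions in Theorems~\ref{thm:main}b) and \ref{thm:semi} approach the same steady state as in \cite{litang}. Along a bounded solution, $\dot V_i\le-c_i\|z_i-\mathbf z_i^\star\|^2+O(|y_i-p_i^*|)$, so $z_i-\mathbf z_i^\star\to0$. Each $x_{si}-\mathbf x_{si}^\star$ has a bounded second derivative, because $\dot u_i$ is bounded. If it tends to zero, so does its derivative by Barbalat's lemma, and then so does $x_{(s+1)i}-\mathbf x^\star_{(s+1)i}$ by (\ref{plant:x}). By induction, $u_i-\mathbf u_i^\star\to0$, although no internal model is used.
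\end{remark}

The controller in Theorem~\ref{thm:main} has unbounded gain, and its clock depends on $f_{0i}$. We now show that neither feature can be removed, even under all the hypotheses of \cite{litang}.

Take two connected agents with $r=1$ and $J_i=y_i^2$, so that $p^*=0$. Agent $2$ is $\dot z_2=-z_2$, $\dot y_2=u_2$. Let $H$ be smooth and positive on $\mathbb R$, and nondecreasing on $[0,\infty)$. Agent $1$ has the internal state $z_1=\col\{\xi_1,\xi_2,\xi_3\}$. In terms of $\nu=H(\xi_1)\xi_2$, its dynamics are
\begin{equation}\label{cex}
\begin{aligned}
\dot\xi_1&=\Big(\frac{4\nu^2}{1+\nu^2}-1\Big)\xi_1,&\dot\nu&=-\nu+H(\xi_1)y_1^2,\\
\dot\xi_3&=-\xi_3,&\dot y_1&=h(\xi_3,w)+u_1 .
\end{aligned}
\end{equation}
The only uncertainty is the constant $d=w\in[0,1]$. We set $h=0$ for $\xi_3\le0$, and otherwise
\[
h(\xi_3,w)=\sum_{n\ge1}e^{-n^2}\chi(-\ln\xi_3-n)\,\vartheta(4^{n-1}w).
\]
Here $\vartheta$ is smooth and $1$-periodic, with $\vartheta=0$ on $[0,\frac16]$ and $\vartheta=1$ on $[\frac12,\frac23]$.

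\begin{theorem}\label{thm:neg}
For every such $H$, this system is smooth, satisfies Assumptions~\ref{ass:game}--\ref{ass:zero} and (H1)--(H4), and has forward complete internal dynamics. Moreover:
\begin{enumerate}[a)]
\item for $H(\xi_1)=e^{\xi_1^2}$, no controller (\ref{ctrl}) with bounded gain solves Problem~\ref{prb};
\item every controller (\ref{ctrl}) fails to solve Problem~\ref{prb} for some $H$.
\end{enumerate}
\end{theorem}

\emph{Proof:}
\emph{Step 1: Verify the hypotheses.}
The derivatives of order $j$ of the $n$-th term of $h$ are bounded by $C_j4^{jn}e^{-n^2}$, so $h\in C^\infty(\mathbb R^2)$. Forward completeness follows from $|\dot\xi_1|\le3|\xi_1|$ and the linearity of the other two internal equations in $\nu$ and $\xi_3$. The conditions on the game, the graph and agent $2$ are evident.

In the coordinates $z_1$, we have $f_{01}=g(z_1)+\col\{0,y_1^2,0\}$ for a smooth $g$ with $g(0)=0$. Thus (H1)--(H3) hold with $S=0$, $\mathbf z_1(p)=\col\{0,p^2,0\}$, $\mathbf z_1^\star=0$ and $\mathbf u_1^\star=0$. The bracket in (H4) equals $g(\bar z)$ for every $p$. The function $W=\ln(1+\xi_1^2)+5\nu^2+\xi_3^2$ is proper and positive definite, and
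\[
\nabla W^\top g\le-\frac{2\xi_1^2}{1+\xi_1^2}-2\nu^2-2\xi_3^2 .
\]
On each sublevel set of $W$, the right side is at most a negative multiple of $\|z_1\|^2$. So for a smooth function $k\ge1$ that is large enough, $V_1=\int_0^Wk(s)\,ds$ satisfies $\nabla V_1^\top g\le-\|z_1\|^2$. This is (H4), and Assumption~\ref{ass:zero} follows.

\emph{Step 2: Give a criterion for divergence.}
For a given signal $y_1$, let $E_n=\int_n^{n+1}y_1^2\,dt$. Suppose that
\begin{equation}\label{crit}
H(e^n)E_n\ge e^2\quad\text{for all } n\ge n_0 .
\end{equation}
Take $\xi_1(0)=1$ and $\nu(0)=e^{n_0+1}$. Then $\nu\ge1$ on $[0,n_0+1]$. If $\nu\ge1$ on $[0,n+1]$ with $n\ge n_0$, then $\dot\xi_1\ge\xi_1$ and $\xi_1\ge e^t$ there. Variation of constants then gives $\nu\ge e^{-2}H(e^n)E_n\ge1$ on $[n+1,n+2]$. By induction, $\xi_1(t)\ge e^t$ for all $t$.

The equations for $X=\col\{y_1,y_2,\varrho\}$ contain none of $\xi_1$, $\xi_2$ and $H$. It therefore suffices to find one trajectory $X$ satisfying (\ref{crit}).

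\emph{Step 3: Choose the parameter.}
Fix a controller, any $X(0)$, and $\xi_3(0)=1$. For digits $\beta_n\in\{0,1\}$, let $w=\sum_{n\ge1}2\beta_n4^{-n}$. The fractional part of $4^{n-1}w$ lies in $\beta_n/2+[0,\frac16]$. Hence $h=0$ on $[0,1]$, and
\[
h(\xi_3(t),w)=\beta_ne^{-n^2}\chi(t-n),\qquad t\in[n,n+1].
\]
So $X$ on $[0,n+1]$ depends only on $\beta_1,\dots,\beta_n$. We may assume that $X$ exists on $[0,\infty)$ for every $w$, since otherwise the controller already fails.

Choose $\beta_1,\beta_2,\dots$ in turn, each $\beta_n$ so as to maximize $E_n$. On $[n,n+1]$, let $X'$ be the solution obtained with the other value of $\beta_n$, and let $\Delta$ denote differences between the two. Then $\Delta X(n)=0$, and
\begin{equation}\label{diff}
\begin{gathered}
\Delta\dot y_1=\Delta u_1\pm e^{-n^2}\chi(t-n),\\
\int_n^{n+1}|\Delta y_1|\,dt\le2\sqrt{E_n}.
\end{gathered}
\end{equation}

If $E_n=0$, then $\Delta y_1\equiv0$. Uniqueness for the equations of $(y_2,\varrho)$ gives $\Delta X\equiv0$ and $\Delta u_1\equiv0$, contradicting (\ref{diff}). So all $E_n>0$, and (\ref{crit}) holds if $H$ grows fast enough. This proves b).

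For a), we may assume that $X$ is bounded. Let $\Lambda$ be a Lipschitz constant of $(\Xi_1,\Xi_2)$, uniform in $t$, on a ball containing all points within distance one of this trajectory. For large $n$, Gronwall's inequality gives $\|\Delta X\|\le e^{\Lambda-n^2}<1$, so $X'$ stays in the ball. Applied to the equations of $(y_2,\varrho)$ alone, the same inequality gives
\[
\|\Delta\col\{y_2,\varrho\}\|\le\Lambda e^\Lambda\int_n^{n+1}|\Delta y_1|\,dt .
\]
Hence $\int|\Delta u_1|\le C\int|\Delta y_1|$ over $[n,n+1]$, with $C$ independent of $n$. Multiply the first line of (\ref{diff}) by $\chi(t-n)$ and integrate by parts. This yields
\[
e^{-n^2}\int_0^1\chi^2\,ds\le2\big(\sup|\dot\chi|+C\sup\chi\big)\sqrt{E_n}.
\]
So $E_n\ge c'e^{-2n^2}$ for some $c'>0$ and all large $n$. Since $H(e^n)=\exp(e^{2n})$, (\ref{crit}) holds.
$\hfill\blacksquare$

\begin{remark}
Stable systems that are destabilized by decaying additive inputs were constructed by Teel and Hespanha \cite{teel}. Bin, Astolfi and Marconi \cite{bin} ruled out smooth regulators that are robust to unstructured perturbations. In Theorem~\ref{thm:neg}a), the model is known up to one scalar, the steady-state input is zero, and the semi-global problem is solvable. The obstruction is a transient that a controller with bounded gain cannot cancel quickly enough.
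\end{remark}

\section{EXAMPLE}
\label{sec:ex}

Consider first the agents used in \cite{litang},
\begin{align*}
\dot z_i&=g_{1i}z_i+x_{1i}+g_{2i}v_1,\\
\dot x_{1i}&=g_{3i}z_ix_{1i}+g_{4i}v_2+x_{2i},\\
\dot x_{2i}&=g_{5i}z_i^2x_{1i}+g_{6i}x_{1i}x_{2i}+u_i,
\end{align*}
with $g_{1i}<0$, under Assumptions~\ref{ass:game} and \ref{ass:graph}. A bounded output gives a bounded $z_i$, so Lemma~\ref{lem:red} applies with $\tau=t$. The law (\ref{law}) becomes
\[
u_i=-\artanh\!\Big(t^2\big[x_{2i}+\artanh\big(t(x_{1i}-q_{2i})\big)\big]\Big).
\]
It reaches the NE with bounded states and inputs from every initial state, for all values of the parameters with $g_{1i}<0$, and for every $v\in\mathcal B$. The design in \cite{litang} needs a known frequency, internal models of orders three and five, and gains tuned to the initial states and parameters.

Consider next (\ref{cex}) with $H=e^{\xi_1^2}$. Criterion (\ref{crit}) is met by $y_1=e^{-\lambda t}$ for every $\lambda\ge0$. It is also met by unit pulses of width $2^{-n}$ at the times $n$. So the internal dynamics are neither ISS nor integral ISS, and no exponential decay of the output protects them. By Theorem~\ref{thm:neg}, no controller of \cite{litang} is global here.

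Take instead the clock $\tau=\exp(e^{7t})-e$. Forward completeness and Lemma~\ref{lem:red} give solutions on $[0,\infty)$ with $|y_1|\le2/\tau$ for large $t$. Since $H(\xi_1(t))\le\exp(\xi_1(0)^2e^{6t})$, we get $H(\xi_1)y_1^2\to0$. It follows that $\nu\to0$, and then $z_1\to0$. By Lemma~\ref{lem:red}b), the controller (\ref{gen})--(\ref{law}) solves Problem~\ref{prb}.

\section{CONCLUSION}
\label{sec:con}

We considered strongly monotone Lipschitz games over connected undirected graphs, played by lower-triangular agents with uniformly bounded zero dynamics. Global NE seeking by locally Lipschitz feedback is possible for all triangular nonlinearities exactly when the internal dynamics are forward complete, and one distributed controller then suffices. Unlike the semi-global controller of \cite{litang}, it is nonlinear and time-varying. It relies on a common clock and on noise-free measurements, and we do not claim Lyapunov stability of the steady state. Its inputs are bounded while its gains are not, and Theorem~\ref{thm:neg} shows that bounded gains cannot give a global result in this generality.

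\end{document}
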